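\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}

\title{\LARGE \bf
Model-Free Decentralized Multi-Agent Navigation with Deadlines under Collision and Connectivity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a decentralized feedback law that steers the active agents of a team along given references with prescribed accuracy, while all agents avoid collisions and preserve an arbitrary connected graph of range-limited links. The agents are fully actuated spheres with unknown nonlinear dynamics of any order $q\geq 2$ and positive definite input gain. They exchange no messages. In an obstacle-free workspace, a single active agent reaches its goal by any prescribed deadline from every strictly feasible initial state, even when the others have bounded Lipschitz velocity commands of their own. With semialgebraic obstacles or several active agents, tracking is guaranteed in every tube that stays clear of a closed set of measure zero, called the jamming set. For one active agent, and under size conditions on the agents and links, this set is confined to the vicinity of the walls in convex workspaces and in smooth simply connected planar ones. Switching the active agent realizes timed tasks in obstacle-free space. In any bounded semialgebraic workspace, for locally Lipschitz dynamics and sufficiently small design parameters, a randomized version almost surely reaches a given goal whenever some safe motion does.
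\end{abstract}

\section{INTRODUCTION}

Temporal logic planners for robot teams produce sequences of places to be visited, and they rely on a continuous controller to carry out each visit safely. Verginis and Dimarogonas \cite{VD18}, building on \cite{Guo16}, gave such a controller for spherical agents with limited sensing. Their main theorem brings a single active agent to its goal from every collision-free and connected configuration, with no collision and no loss of an initial link. The agents there are of second order, gravity is known, and the uncertain forces obey a bound of known form that vanishes at rest. The theorem gives no arrival time and allows no obstacles. Timed tasks and obstacles are the two problems left open in \cite{VD18}.

Other works lift some of these restrictions. The sequel \cite{VD19} treats Lagrangian agents with unknown parameters and disturbances by discontinuous adaptive control, for one leader and without a deadline. Flocking with a moving leader under parametric uncertainty is studied in \cite{Ghapani16}. The controllers of \cite{Guralnik24} preserve a graph among general obstacles, but for single-integrator point agents that are given a navigation field of the workspace. Unknown dynamics of higher order and prescribed transients are handled in the recent paper \cite{Schaa26}. There the graph must be a tree or be minimally and infinitesimally rigid, and the constraints are imposed on its edges only. For a single uncertain system, coupled constraints are enforced in \cite{Mehdifar24} under an invexity-type condition.

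The structural conditions in \cite{Schaa26,Mehdifar24} prevent the barrier forces from cancelling. Cancellation does occur when links pull and contacts push at the same time, already for the parameters simulated in \cite{VD18} (Example \ref{ex:stress}). It is then unclear whether the barrier can resist a persistent disturbance, or a leader that does not wait.

In this paper we show that it can, on every connected graph. We design a continuous feedback that uses no model, adaptation or communication, for fully actuated agents of any order $q\geq2$ with positive definite input gain. The results are the following.
\begin{enumerate}
\item In the setting of \cite{VD18}, with one active agent and no obstacles, the arrival time and an exponential convergence rate can be prescribed, uniformly over all strictly feasible initial states and all admissible dynamics (Corollary \ref{cor:deadline}). Timed plans can therefore be executed (Corollary \ref{cor:timed}).
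\item With any number of active agents and semialgebraic obstacles, the same law keeps the active agents safely in any prescribed tube whose closure avoids a \emph{jamming set} $\Sigma$ (Theorem \ref{th:main}).
\item The set $\Sigma$ is closed and has measure zero. For one active agent it is empty in free space. Under size conditions, it lies near the walls of convex workspaces and of smooth simply connected planar ones (Theorem \ref{th:jam}). In general it cannot be ignored (Examples \ref{ex:wall} and \ref{ex:ring}).
\item In any bounded semialgebraic workspace, for locally Lipschitz dynamics and small design parameters, random commands lead almost surely to a given open goal set if and only if a safe path to it exists (Theorem \ref{th:random}). This result has no deadline.
\end{enumerate}
The first item strengthens the navigation guarantees of \cite{VD18} and, for translational motion, of \cite{VD19}. Its deadline alone could also be met by storing the initial offsets and holding them with a formation controller such as \cite{BK14}, tuned to the initial clearances. A frozen formation, however, leaves the other agents no freedom, and it cannot bend around walls or accommodate a second independent active agent.

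Several ingredients are borrowed. The barrier architecture and the use of the zero sum of internal forces come from \cite{VD18}. Free bounded inputs on top of a connectivity law appear in \cite{Boskos15}. The error recursion is that of funnel and prescribed performance control \cite{BIR21,BR14}, and stresses are a standard tool for tensegrities \cite{RW81}. Lemma \ref{lem:stress} is a quantitative form, in the spirit of the Kurdyka--{\L}ojasiewicz inequality \cite{Kurdyka98}, of a constraint qualification result of Bolte, Hochart and Pauwels \cite[Th.~3.1]{BHP18}, whose curve selection argument we adapt. The smallness of $\Sigma$ is akin to the tame Sard theorem \cite{Ioffe07}. Random motion in a potential field was used for planning in \cite{BL91}.

Section \ref{sec:prelim} collects background, and Section \ref{sec:problem} states the problem. The control design and all proofs are in Section \ref{sec:main}. Section \ref{sec:examples} contains examples, and Section \ref{sec:conclusion} discusses what remains open.

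\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $x^{(l)}$ for the $l$th time derivative of $x$. If $v=(v_1,\dots,v_N)$ has blocks $v_i\in\R^n$, then $v_{\cJ}\coloneqq(v_i)_{i\in\cJ}$. The letter $C$ denotes positive constants that may change from one estimate to the next.

\subsection{Semialgebraic Sets}
A set is \emph{semialgebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. We use the following facts; see \cite{Dries98} for (S1) and (S2).

(S1) Sets defined from semialgebraic data by Boolean operations and real quantifiers are semialgebraic. A semialgebraic set has finitely many connected components, and it has measure zero if its interior is empty. A semialgebraic family of nonempty sets admits a semialgebraic selection.

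(S2) A semialgebraic function on $(0,1)$ is $C^1$, monotone and of constant sign on some interval $(0,s_0]$.

(S3) (Puiseux's theorem with parameters \cite{Pawlucki84}.) Let $\mathcal V$ be an open ball and $g$ a bounded semialgebraic map on $\mathcal V\times(0,1)$. There are an open ball $\mathcal V'\subset\mathcal V$, an integer $k\geq1$ and $s_0>0$ such that $g(y,s^k)$ extends analytically from $\mathcal V'\times(0,s_0)$ to $\mathcal V'\times(-s_0,s_0)$.

\subsection{Shortest Paths in the Plane}
Let $\Omega\subset\R^2$ be homeomorphic to a closed disc and have smooth boundary. Let $\operatorname{dist}_\Omega$ be its shortest path metric.

(G1) The space $(\Omega,\operatorname{dist}_\Omega)$ is CAT(0) \cite[Th.~2.1]{Bishop05}. In particular, shortest paths are unique, and $\frac12\operatorname{dist}_\Omega(\cdot,y)^2$ is $1$-strongly convex on every line segment in $\Omega$.

(G2) A unit-speed shortest path has Lipschitz velocity, with constant at most the largest absolute curvature of $\partial\Omega$ \cite{ABB87}.

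\section{Problem Formulation}\label{sec:problem}

Agent $i\in\mathcal N\coloneqq\{1,\dots,N\}$, $N>1$, occupies the open ball $\mathcal A_i(x_i)$ of radius $r_i>0$ about $x_i\in\R^n$. Agents $i$ and $k$ sense each other within a range $d_{ik}>r_i+r_k$. A connected undirected graph $(\mathcal N,\mathcal E_0)$ specifies the \emph{links} to be preserved. The centers must remain in the workspace
\[
\cW\coloneqq\{p\in\R^n: o_\ell(p)>0\text{ for all }\ell\},
\]
where the finitely many functions $o_\ell:\R^n\to\R$ are $C^2$ and semialgebraic. They describe walls and obstacles, enlarged to account for the agents' size. If there are none, $\cW=\R^n$.

Let $h_1,\dots,h_M$ be the following functions of $x=(x_1,\dots,x_N)$:
\begin{align*}
&\|x_i-x_k\|^2-(r_i+r_k)^2, && i<k,\\
&d_{ik}^2-\|x_i-x_k\|^2, && (i,k)\in\mathcal E_0,\\
&o_\ell(x_i), && \text{all } i,\ell.
\end{align*}
The \emph{free space} is $\cF\coloneqq\{x: h_m(x)>0\text{ for all }m\}$. Since the graph is connected, a subset of $\cF$ is bounded as soon as the position of one agent is bounded on it.

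With $q\geq2$ and $z\coloneqq(x,\dot x,\dots,x^{(q-1)})$, the dynamics are
\begin{equation}\label{eq:dyn}
x_i^{(q)}=f_i(t,z)+G_i(t,z)u_i,\qquad u_i\in\R^n .
\end{equation}

\begin{assumption}\label{as:dyn}
The unknown maps $f_i,G_i$ are measurable in $t$ and continuous in $z$. For each bounded set of states there are unknown $C,g>0$ such that $\|f_i\|,\|G_i\|\leq C$ and $v^\top G_iv\geq g\|v\|^2$ on that set, for all $t\geq0$ and $v\in\R^n$.
\end{assumption}

The model of \cite{VD18} has $q=2$ and constant $G_i$. Assumption \ref{as:dyn} also admits unknown gravity, bounded disturbances, forces of arbitrary growth and physical coupling between agents.

The team is divided into \emph{active} agents $\cJ$ and \emph{passive} agents $\cP\coloneqq\mathcal N\setminus\cJ$. An active agent has a reference $\xi_i$ and must satisfy
\begin{equation}\label{eq:funnel}
\varphi_i(t)\|x_i(t)-\xi_i(t)\|<1,\qquad i\in\cJ .
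\end{equation}
A passive agent has a velocity command $w_i(t,x_i)$, possibly zero, which yields to the constraints when necessary.

\begin{assumption}\label{as:ref}
For $i\in\cJ$, the reference $\xi_i$ is $C^q$, and $\xi_i,\dots,\xi_i^{(q)}$ are bounded. The function $\varphi_i\geq0$ is $C^1$, nondecreasing and positive for $t>0$, and $\dot\varphi_i\leq C(1+\varphi_i)$. For $i\in\cP$, the command $w_i$ is bounded and Lipschitz.
\end{assumption}

\begin{assumption}\label{as:init}
We have $x(0)\in\cF$, and \eqref{eq:funnel} holds at $t=0$.
\end{assumption}

The initial derivatives are arbitrary, and the second requirement is void when $\varphi_i(0)=0$. The strict inequalities defining $\cF$ are also needed in \cite{VD18}, whose barrier is otherwise infinite.

\begin{problem}
Under Assumptions \ref{as:dyn}--\ref{as:init}, find a decentralized feedback, independent of $f_i$ and $G_i$, that ensures $x(t)\in\cF$ and \eqref{eq:funnel} for all $t\geq0$, with bounded states and inputs.
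\end{problem}

\section{Main Results}\label{sec:main}

We first recall the discrete plans to be executed. We then design and analyze the continuous law, locate the jamming set, and return to the execution of the plans.

\subsection{Discrete Plan Synthesis}
This layer is taken from \cite{VD18}. Each agent has a linear temporal logic formula over services that are available at a finite set $\Pi\subset\R^n$ of points. Agent $i$ can provide a service at $c\in\Pi$ when $c\in\mathcal A_i(x_i)$. Automata-based synthesis gives each agent whose task is satisfiable a \emph{plan}, that is, an infinite sequence of points and services that satisfies its formula. Only provided services count, so unplanned visits do no harm.

A \emph{schedule} merges the plans into one sequence, for instance cyclically, and attaches times to it. Its $k$th entry requires agent $j_k$ to serve $c_k\in\Pi$ at time $t_k$. The times are arbitrary, except that $t_0=0$ and $t_k-t_{k-1}\geq\Delta$ for some $\Delta>0$.

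\subsection{Continuous Control Design}
Choose $\rho>0$ and $0<\epsilon\leq\min_{i\neq k}\{d_{ik}^2-(r_i+r_k)^2\}$. With the $C^2$ function $b(s)\coloneqq\max\{0,1/s-1\}^3$, $s>0$, define
\[
U(x)\coloneqq\sum_{m=1}^M b\big(h_m(x)/\epsilon\big),\qquad F(x)\coloneqq-\nabla U(x).
\]
Let $\chi(t)\coloneqq\min\{t,1\}$ and $\Gamma(e)\coloneqq e/(1-\|e\|^2)$ for $\|e\|<1$. For passive agents put $\xi_i\coloneqq0$ and $\varphi_i\coloneqq1/\rho$. The control law is
\begin{subequations}\label{eq:law}
\begin{align}
e_{i,0}&\coloneqq\varphi_i(x_i-\xi_i),\quad \gamma_{i,0}\coloneqq\Gamma(e_{i,0}), && i\in\cJ,\\
\gamma_{i,0}&\coloneqq-(F_i(x)+w_i)/\rho, && i\in\cP,\\
e_{i,l}&\coloneqq\chi\big(\varphi_i(x_i^{(l)}-\xi_i^{(l)})+\gamma_{i,l-1}\big), && i\in\mathcal N,\label{eq:err}\\
\gamma_{i,l}&\coloneqq\Gamma(e_{i,l}),\quad u_i\coloneqq-\gamma_{i,q-1}, && i\in\mathcal N,
\end{align}
\end{subequations}
where $l=1,\dots,q-1$. An active agent uses only its own state and reference. A passive agent uses its own state and command, the relative positions of the agents in range, and those $o_\ell$ for which $o_\ell(x_i)<\epsilon$. It needs neither the references nor the velocities of others.

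The passive agents alone must therefore enforce the constraints. They can fail only where the barrier forces fall almost entirely on the active agents. To make this precise, call $\omega\in\R^M_{\geq0}$ an \emph{$s$-stress} at $x\in\cF$ if $\omega_m=0$ whenever $h_m(x)>s$. Its \emph{resultant} is
\[
R=R(x,\omega)\coloneqq\sum_m\omega_m\nabla h_m(x)\in\R^{Nn}.
\]

\begin{definition}\label{def:jam}
The \emph{jamming set} $\Sigma$ consists of all $y\in\R^{n|\cJ|}$ such that, for every $s>0$, there are $x\in\cF$ and an $s$-stress at $x$ with
\begin{equation}\label{eq:jam}
\|x_\cJ-y\|<s,\qquad \|R_\cP\|<s\|R_\cJ\| .
\end{equation}
\end{definition}

This set depends only on the constraints and on $\cJ$. It is empty if $\cJ=\emptyset$. The next two lemmas limit the cancellation of barrier forces.

\begin{lemma}\label{lem:stress}
For every bounded $\mathcal B\subset\cF$ and every $L>0$ there is $\delta>0$ such that all $\delta$-stresses at points $x\in\mathcal B$ satisfy
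\begin{equation}\label{eq:stress}
\|R(x,\omega)\|\geq L\sum_m\omega_mh_m(x).
\end{equation}
\end{lemma}

\begin{proof}
We may take $\mathcal B$ to be the intersection of $\cF$ with a ball. Suppose that no $\delta$ works. By (S1) there are semialgebraic maps $x(s)\in\mathcal B$ and $\omega(s)$, $s\in(0,1)$, such that $\omega(s)$ is an $s$-stress at $x(s)$ that violates \eqref{eq:stress}. By (S2), on some $(0,s_0]$ the curve $x$ is $C^1$ with monotone coordinates, the support $I\neq\emptyset$ of $\omega(s)$ is constant, and each function
\[
\psi_m(s)\coloneqq\nabla h_m(x(s))^\top x'(s)-L\|x'(s)\|\,h_m(x(s))
\]
has constant sign. Being bounded with monotone coordinates, the curve has finite length.

Let $m\in I$. If $\psi_m\leq0$, integration gives
\[
\log h_m(x(s))\geq\log h_m(x(s_0))-L\int_0^{s_0}\|x'\| ,
\]
which is impossible because $h_m(x(s))\leq s\to0$. Hence $\psi_m>0$ for all $m\in I$. Summing with the weights $\omega_m$ yields
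\[
R^\top x'>L\|x'\|\sum_m\omega_mh_m\geq\|x'\|\,\|R\|,
\]
contrary to the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:force}
Let $\mathcal B\subset\cF$ be bounded, and let the closure of $\{x_\cJ:x\in\mathcal B\}$ be disjoint from $\Sigma$. There are $a,U_*>0$ such that every $x\in\mathcal B$ with $U(x)\geq U_*$ satisfies
\[
\|F_\cP(x)\|\geq a\|F(x)\|,\qquad \|F(x)\|\geq U(x).
\]
\end{lemma}

\begin{proof}
There is $\delta\in(0,1]$ such that $\|R_\cP\|\geq\delta\|R_\cJ\|$ for all $\delta$-stresses on $\mathcal B$. Otherwise, counterexamples with $\delta\to0$ would have a limit point of $x_\cJ$ in $\Sigma$. Decrease $\delta$ so that Lemma \ref{lem:stress} also holds with $L=1$. Then $\|R_\cP\|\geq\delta\|R\|/2$ for all these stresses.

We have $F=\sum_m\omega_m\nabla h_m$ with $\omega_m=-b'(h_m/\epsilon)/\epsilon\geq0$. Since $-sb'(s)\geq3b(s)$, also $\omega_mh_m\geq3b(h_m/\epsilon)$. Let $R$ be the part of $F$ with $h_m\leq\delta$. On $\mathcal B$, the remaining constraints contribute at most a constant $C$ to $U$, and $\|F-R\|\leq C$. By \eqref{eq:stress}, $\|R\|\geq3(U-C)$. For large $U$ we thus have $\|R\|\geq\max\{2U,4C/\delta\}$. It follows that $U\leq\|F\|\leq\frac54\|R\|$ and
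\[
\|F_\cP\|\geq\tfrac{\delta}{2}\|R\|-C\geq\tfrac{\delta}{4}\|R\|\geq\tfrac{\delta}{5}\|F\| .
\]
\end{proof}

Let $\mathcal T$ be the closure of the tube
\[
\bigcup_{t>0}\{y:\varphi_i(t)\|y_i-\xi_i(t)\|<1\text{ for all }i\in\cJ\}.
\]

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:dyn}--\ref{as:init} hold. Suppose that either $\cJ\neq\emptyset$ and $\mathcal T\cap\Sigma=\emptyset$, or $\cJ=\emptyset$ and $\cW$ is bounded. Then \eqref{eq:dyn}, \eqref{eq:law} has a solution, and every maximal solution exists for all $t\geq0$ and has the following properties.

(i) $\inf_{t\geq0}h_m(x(t))>0$ for all $m$, and $z$ and $u$ are bounded.

(ii) The active agents satisfy \eqref{eq:funnel} for all $t\geq0$. The passive agents satisfy $\|\dot x_i-F_i(x)-w_i\|<\rho$ for all $t\geq1$.

(iii) On each interval $[\tau,\infty)$, $\tau>0$, the bounds in (i) can be chosen independently of the initial state. They depend on the dynamics only through the constants of Assumption \ref{as:dyn}, and the lower bound on $h_m$ does not depend on the dynamics at all.
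\end{theorem}

\begin{proof}
The closed loop is defined on the relatively open set $\mathcal D$ of pairs $(t,z)$, $t\geq0$, with $x\in\cF$ and all $\|e_{i,l}\|<1$. Assumption \ref{as:init} and $\chi(0)=0$ give $(0,z(0))\in\mathcal D$, so a solution exists by Carath\'eodory's theorem. Consider a maximal solution on $[0,t_{\max})$. If $t_{\max}<\infty$, its graph lies in no compact subset of $\mathcal D$.

Call a signal \emph{settled} if, for each $\tau>0$, it is essentially bounded on $[\tau,t_{\max})$ by a constant independent of the solution. The signals $e_{i,l}$, $1/\chi$, $1/\varphi_i$ and $\dot\varphi_i/\varphi_i$ are settled. We use two observations.

(O1) Let $V\geq0$ be locally absolutely continuous. Suppose that for each $\tau>0$ there are $\alpha,\beta>0$, independent of the solution, such that $\dot V\leq-\alpha V^2$ for almost all $t\geq\tau$ with $V\geq\beta$. Then $V$ is settled. Indeed, if $t\geq2\tau$ and $V(t)>\beta$, then $V>\beta$ on $[\tau,t]$. There $1/V$ grows at rate at least $\alpha$, so $V(t)\leq1/(\alpha\tau)$.

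(O2) Let $\|e\|<1$ and $\dot e=\lambda(\theta-H\Gamma(e))$, where $\lambda(t),g(t)>0$ and $v^\top H(t)v\geq g(t)\|v\|^2$ for all $v$. If $\theta$, $1/\lambda$ and $1/g$ are settled, then so are $V\coloneqq1/(1-\|e\|^2)$ and $\Gamma(e)$. This follows from (O1), because
\[
\dot V=2V^2e^\top\dot e\leq2\lambda V^2\big(\|\theta\|-g(V-1)\big).
\]
If moreover $\lambda\leq1$ and $H=I_n$, then $\dot e$ and $\frac{d}{dt}\Gamma(e)$ are settled too.

For $t>0$ and $1\leq l\leq q-1$, equation \eqref{eq:err} reads
\begin{equation}\label{eq:id}
\varphi_i\big(x_i^{(l)}-\xi_i^{(l)}\big)=e_{i,l}/\chi-\gamma_{i,l-1}.
\end{equation}

\emph{Step 1: the active agents.} For $i\in\cJ$, \eqref{eq:id} gives
\[
\dot e_{i,0}=\frac{\dot\varphi_i}{\varphi_i}e_{i,0}+\frac{e_{i,1}}{\chi}-\Gamma(e_{i,0}).
\]
By (O2), $\gamma_{i,0}$ and $\dot\gamma_{i,0}$ are settled. So are $x_i=\xi_i+e_{i,0}/\varphi_i$ and, by \eqref{eq:id}, $\dot x_i$.

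\emph{Step 2: the barrier.} For $i\in\cP$, \eqref{eq:id} gives
\begin{equation}\label{eq:kin}
\dot x_i=F_i(x)+w_i+\rho e_{i,1}/\chi .
\end{equation}
Fix $\tau>0$. For $t\geq\tau$, the point $x(t)$ lies in a bounded subset of $\cF$ that is independent of the solution, and $x_\cJ(t)\in\mathcal T$ if $\cJ\neq\emptyset$. Hence Lemma \ref{lem:force} applies. By Step 1 and \eqref{eq:kin},
\[
\dot U=-F^\top\dot x\leq-\|F_\cP\|^2+C\|F\| .
\]
Whenever $U\geq\max\{U_*,2C/a^2\}$, we obtain
\[
\dot U\leq-\tfrac{a^2}{2}\|F\|^2\leq-\tfrac{a^2}{2}U^2 .
\]
By (O1), $U$ is settled, and so is $1/h_m\leq(1+U^{1/3})/\epsilon$. Thus, on each $[\tau,t_{\max})$, $x$ stays in a fixed compact subset of $\cF$. Since $U$ is $C^2$, the signals $F$, $\dot x$ and $\dot F$ are settled. Therefore $\gamma_{i,0}$ and $\dot\gamma_{i,0}$ are settled for the passive agents as well. Steps 1 and 2 have not used $f_i$ or $G_i$.

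\emph{Step 3: higher derivatives.} Let $1\leq l\leq q-1$, and suppose that $\gamma_{i,l-1}$ and $\dot\gamma_{i,l-1}$ are settled for all $i$. Then $x^{(l)}$ is settled by \eqref{eq:id}. Differentiating \eqref{eq:err} gives
\[
\dot e_{i,l}=\theta_{i,l}+\chi\varphi_i\big(x_i^{(l+1)}-\xi_i^{(l+1)}\big),
\]
with the settled signal
\[
\theta_{i,l}\coloneqq\frac{\dot\chi}{\chi}e_{i,l}+\frac{\dot\varphi_i}{\varphi_i}(e_{i,l}-\chi\gamma_{i,l-1})+\chi\dot\gamma_{i,l-1}.
\]
If $l<q-1$, then \eqref{eq:id} yields $\dot e_{i,l}=\theta_{i,l}+e_{i,l+1}-\chi\Gamma(e_{i,l})$. By (O2) with $\lambda=\chi$, the signals $\gamma_{i,l}$ and $\dot\gamma_{i,l}$ are settled, and the induction continues.

At $l=q-1$ the whole state $z$ is settled. By Assumption \ref{as:dyn}, (O2) applies with $\lambda=\chi\varphi_i$, $H=G_i$ and $\theta=\theta_{i,l}/\lambda+f_i-\xi_i^{(q)}$. Hence $u_i$ is settled.

\emph{Step 4: conclusion.} The signals $z$, $1/h_m$ and $1/(1-\|e_{i,l}\|^2)$ are all settled. If $t_{\max}$ were finite, they would be bounded on $[t_{\max}/2,t_{\max})$, and by continuity also on $[0,t_{\max}/2]$. The graph would then lie in a compact subset of $\mathcal D$. Thus $t_{\max}=\infty$. The bounds just obtained give (iii), and together with continuity on $[0,1]$ they give (i). Claim (ii) follows from $\|e_{i,0}\|<1$ and \eqref{eq:kin}.
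\end{proof}

Note that $F_i=0$ when all constraints involving agent $i$ have $h_m\geq\epsilon$. At such times $t\geq1$, a passive agent follows its own command with error less than $\rho$.

\subsection{The Jamming Set}
We now show that the condition $\mathcal T\cap\Sigma=\emptyset$ can be met. Put $\Lambda\coloneqq2\sum_ir_i$.

\begin{theorem}\label{th:jam}
Let $\cJ\neq\emptyset$.

(a) The set $\Sigma$ is closed and semialgebraic, and it has measure zero.

(b) Let $\cW=\R^n$. If $|\cJ|=1$, then $\Sigma=\emptyset$. If $|\cJ|=2$, then $\Sigma=\{(y_1,y_2):\|y_1-y_2\|\in S\}$ for a finite set $S$.

(c) Let $|\cJ|=1$, let all $o_\ell$ be concave, and let $d_{ik}>\Lambda$ for all links. If the closed ball of radius $\Lambda$ about $y$ lies in $\cW$, then $y\notin\Sigma$.

(d) Let $|\cJ|=1$, $n=2$ and $\cW=\{o>0\}$, where $o$ is smooth, $\nabla o\neq0$ on $\{o=0\}$, and $\{o\geq0\}$ is homeomorphic to a closed disc. For every compact $Y\subset\cW$ there are $d_0,\kappa>0$, depending only on $o$ and $Y$, such that $Y\cap\Sigma=\emptyset$ whenever all links satisfy $d_{ik}\leq d_0$ and $\Lambda\leq\kappa d_{ik}^2$.
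\end{theorem}

\begin{proof}
(a) Closedness follows from Definition \ref{def:jam}, and $\Sigma$ is semialgebraic by (S1). It remains to show that $\Sigma$ contains no open ball $\mathcal V$. Suppose it does. By (S1), choose $x(y,s)$ and an $s$-stress $\omega(y,s)$ satisfying \eqref{eq:jam}, semialgebraically on $\mathcal V\times(0,1)$. Scale $\omega$ so that $\|R_\cJ\|=1$. The map $x$ is bounded.

Apply (S3) to $x$ and to the functions $h_m(x)$. After shrinking $\mathcal V$ and replacing $s$ by a power of $s$, they are analytic across $s=0$, and \eqref{eq:jam} still holds. Since $h_m>0$ for $s>0$, we can write
\[
h_m(x(y,s))=s^{k_m}g_m(y,s),
\]
with $g_m$ analytic and $g_m(\cdot,0)\not\equiv0$. Fix $y$ such that $g_m(y,0)\neq0$ for all $m$. For small $s>0$ we then have $\|\nabla h_m^\top\partial_yx\|\leq Ch_m$, and hence
\begin{equation}\label{eq:virtual}
\|R^\top\partial_yx\|\leq C\sum_m\omega_mh_m .
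\end{equation}
Since $\|R\|\leq2$ and $L$ in Lemma \ref{lem:stress} is arbitrary, the right side tends to $0$ as $s\to0$. On the other hand, $x_\cJ(\cdot,0)$ is the identity, so $\partial_yx_\cJ$ tends to the identity matrix. Also $\partial_yx_\cP$ stays bounded and $R_\cP\to0$. The left side of \eqref{eq:virtual} therefore tends to $1$, a contradiction.

(b) The constraints are invariant under translations, so $\sum_iR_i=0$. For $|\cJ|=1$ this gives $\|R_\cJ\|\leq\sqrt N\|R_\cP\|$, which excludes \eqref{eq:jam} for small $s$. For $|\cJ|=2$, the set $\Sigma$ is invariant under isometries of $\R^n$. It thus has the stated form with $S$ semialgebraic. By (a), $S$ contains no interval, so it is finite.

\emph{A criterion for (c) and (d).} Let $y\in\Sigma$. Normalize $\|\omega\|=1$ in Definition \ref{def:jam} and pass to a convergent subsequence as $s\to0$. This gives a point $x$ in the closure of $\cF$ and a nonzero $\omega\geq0$ with
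\begin{equation}\label{eq:balance}
x_\cJ=y,\quad R_\cP(x,\omega)=0,\quad \omega_mh_m(x)=0\ \text{ for all }m.
\end{equation}
Now let $\cJ=\{j\}$ and $d_{ik}>\Lambda$ for all links. Then $R^\top v=0$ for every $v$ with $v_j=0$.

Group the agents into \emph{clusters}, the components of the graph of touching pairs at $x$. Choose one center in each cluster as its representative, taking $y$ in the cluster of $j$. Let $x_i'$ be the representative for agent $i$. Two centers in a cluster are at a distance of at most twice the sum of the radii in that cluster. Hence $\|x_i-x_i'\|\leq\Lambda$. Moreover, a \emph{taut} link, meaning one with $\|x_i-x_k\|=d_{ik}$, joins different clusters and satisfies
\begin{equation}\label{eq:cluster}
\|x_i-x_i'\|+\|x_k-x_k'\|\leq\Lambda .
\end{equation}
We claim that no vector field $X$ with $X(y)=0$ satisfies both
\begin{align}
\nabla o_\ell(x_i)^\top X(x_i')&>0\quad\text{if }o_\ell(x_i)=0,\label{eq:inward}\\
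(x_i-x_k)^\top\big(X(x_i')-X(x_k')\big)&<0\quad\text{on taut links}.\label{eq:contract}
\end{align}
Otherwise take $v_i=X(x_i')$. Then $\nabla h_m^\top v$ is zero for touching pairs and positive for wall contacts and taut links. So $R^\top v=0$ shows that $\omega$ is supported on touching pairs. Next take $v_i=x_i-y$, for which $\nabla h_m^\top v>0$ on every touching pair. This gives $\omega=0$, a contradiction. To prove (c) and (d), it therefore suffices to construct such a field.

(c) Take $X(p)=y-p$. If $o_\ell(x_i)=0$, concavity gives
\[
\nabla o_\ell(x_i)^\top(y-x_i')\geq o_\ell(y+x_i-x_i')>0 .
\]
By \eqref{eq:cluster}, the left side of \eqref{eq:contract} is at most $-d_{ik}^2+d_{ik}\Lambda<0$.

(d) All constants below are independent of $y\in Y$. Multiplying $\nabla o$ by a small multiple of a smooth cutoff, we obtain a bounded $\frac12$-Lipschitz field $Z$ that vanishes on $Y$ and satisfies $\nabla o^\top Z\geq2\mu$ near $\partial\cW$, for some $\mu>0$.

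For small $s\in(0,1)$, let $\Omega_s$ be the component of $\{o\geq-s\}$ containing $\cW$. It is a smoothly bounded closed disc whose boundary curvature and intrinsic diameter are bounded independently of $s$. Let $\sigma_p:[0,1]\to\Omega_s$ be the constant-speed shortest path from $p$ to $y$. Put
\[
X_0(p)\coloneqq\sigma_p'(0),\qquad X\coloneqq X_0+Z .
\]
Then $X(y)=0$ and $\|X\|\leq C$.

The function $g(t)\coloneqq o(\sigma_p(t))+s$ is nonnegative. By (G2), $g'$ is Lipschitz with a constant independent of $s$ and $p$. If $0\leq o(p)\leq s$, then
\[
0\leq g(\sqrt s)\leq2s+\sqrt s\,g'(0)+Cs ,
\]
so $\nabla o(p)^\top X_0(p)=g'(0)\geq-C\sqrt s$. Fix $s$ so small that $\nabla o^\top X\geq\mu$ on $\{0\leq o\leq s\}$. If $o(x_i)=0$ and $\Lambda$ is small, then $0\leq o(x_i')\leq s$. The left side of \eqref{eq:inward} is then at least $\mu-C\Lambda>0$.

By the first variation formula, $-X_0$ is the gradient of $\frac12\operatorname{dist}_{\Omega_s}(\cdot,y)^2$ in the interior of $\Omega_s$. For each segment $[p,p']$ in this interior, (G1) and the choice of $Z$ give
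\[
(p-p')^\top\big(X(p)-X(p')\big)\leq-\tfrac12\|p-p'\|^2 .
\]
Choose $d_0$ so that the closed $d_0$-neighborhood of $\cW$ lies in the interior of $\Omega_s$. On a taut link with $\Lambda\leq d_{ik}/2$, \eqref{eq:cluster} gives $d_{ik}/2\leq\|x_i'-x_k'\|\leq2d_0$. The last inequality thus applies to $[x_i',x_k']$, and the left side of \eqref{eq:contract} is at most $-d_{ik}^2/8+C\Lambda$. For small $\kappa$ this is negative, and all other smallness requirements on $\Lambda$ hold as well.
\end{proof}

Part (b) yields the direct strengthening of the theorem of \cite{VD18}.

\begin{corollary}\label{cor:deadline}
Let $\cW=\R^n$ and $\cJ=\{j\}$. Let Assumption \ref{as:dyn} hold, and let the $w_i$ be bounded and Lipschitz. Given a goal $c$, a deadline $T>0$ and a rate $\nu>0$, apply \eqref{eq:law} with
\[
\xi_j\equiv c,\qquad \varphi_j(t)=\frac{e^{\nu t}-1}{r_j(e^{\nu T}-1)} .
\]
For every initial state with $x(0)\in\cF$, the conclusions of Theorem \ref{th:main} hold, and
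\[
\|x_j(t)-c\|<r_j\,\frac{e^{\nu T}-1}{e^{\nu t}-1},\qquad t>0 .
\]
In particular, $c\in\mathcal A_j(x_j(t))$ for all $t\geq T$.
\end{corollary}

\begin{proof}
Assumption \ref{as:ref} holds, Assumption \ref{as:init} holds because $\varphi_j(0)=0$, and $\Sigma=\emptyset$ by Theorem \ref{th:jam}(b).
\end{proof}

Deadlines are met in the other cases too, provided that a path outside $\Sigma$ joins $x_\cJ(0)$ to the goals. Let $\xi_\cJ$ traverse a smooth such path and come to rest at time $T$. Take $\varphi_i=\varphi_0e^{\nu t}$, with $\varphi_0\geq\max_i1/r_i$ so large that $\mathcal T$ avoids the closed set $\Sigma$. The passive agents may start in any feasible position and need no map. In case (d), the constants do not depend on $N$ or on the graph, so a team of sufficiently small agents may stretch around many bends of a maze.

\subsection{Hybrid Control Strategy}
In obstacle-free space, a schedule is executed as follows. On $[t_{k-1},t_k)$ the agents apply \eqref{eq:law} with the clock reset to zero at $t_{k-1}$, and with
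\[
\cJ=\{j_k\},\quad \xi_{j_k}\equiv c_k,\quad \varphi_{j_k}(t)=\frac{t}{r_{j_k}\Delta},\quad w_i\equiv0 .
\]
They need a common clock and the schedule, but no messages.

\begin{corollary}\label{cor:timed}
Let $\cW=\R^n$ and $x(0)\in\cF$, and let Assumption \ref{as:dyn} hold. For every schedule, this strategy ensures $c_k\in\mathcal A_{j_k}(x_{j_k}(t_k))$ for all $k\geq1$. Property (i) of Theorem \ref{th:main} holds over the whole infinite execution.
\end{corollary}

\begin{proof}
Theorems \ref{th:main} and \ref{th:jam}(b) apply to each stage in turn, and \eqref{eq:funnel} gives $\|x_{j_k}(t_k)-c_k\|<r_{j_k}$. We must show that the bounds are uniform in $k$. There are finitely many pairs $(j_k,c_k)$, and Assumption \ref{as:dyn} is invariant under time shifts. By Theorem \ref{th:main}(iii) with $\tau=\Delta$, all states $z(t_k)$ lie in one compact set $K\subset\cF\times\R^{(q-1)Nn}$.

Let $K'$ be a compact neighborhood of $K$ in this open set. At a reset, all $e_{i,l}$ vanish on $K'$. Hence there is $\tau>0$ such that $\|e_{i,l}\|\leq1/2$ on $K'$ during the first $\tau$ time units of every stage. During that time, $u$ and $\dot z$ are uniformly bounded as long as $z\in K'$. After decreasing $\tau$, the state cannot leave $K'$ within that time. Theorem \ref{th:main}(iii) covers the rest of each stage.
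\end{proof}

Among general obstacles, a goal may be separated from the agent by $\Sigma$, or be unreachable. If the deadline is dropped, the same law still reaches it whenever this is possible. Let all agents be passive, with
\begin{equation}\label{eq:random}
w_i(t)=6(t-k)(k+1-t)\,\zeta_{i,k},\quad t\in[k,k+1],
\end{equation}
where the $\zeta_{i,k}$, $k=0,1,\dots$, are independent and uniform in the unit ball of $\R^n$.

\begin{theorem}\label{th:random}
Let $\cW$ be bounded, $\cJ=\emptyset$, and $\cO\subset\cF$ open. Let Assumption \ref{as:dyn} hold, with $f_i,G_i$ locally Lipschitz in $z$ uniformly in $t$. For every sufficiently small $\epsilon$ there are $\rho_0>0$, $p_*\in(0,1)$ and an integer $k_*$, independent of the dynamics and the initial state, with the following property. If $\rho\leq\rho_0$ and some path in $\cF$ joins $x(0)$ to $\cO$, then under \eqref{eq:law} and \eqref{eq:random}
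\[
\Pr\big[x(t)\notin\cO\text{ for all }t\in[k,k+\ell k_*]\big]\leq(1-p_*)^\ell
\]
for all integers $k\geq2$ and $\ell\geq1$. In particular, $\cO$ is almost surely visited at arbitrarily late times. Theorem \ref{th:main}(i) holds for every realization.
\end{theorem}

\begin{proof}
The commands are bounded and Lipschitz, so Theorem \ref{th:main} applies. Put $h\coloneqq\min_mh_m$, and take $\delta$ from Lemma \ref{lem:stress} with $\mathcal B=\cF$ and $L=1$. At any $x\in\cF$, the convex hull of the gradients $\nabla h_m$ with $h_m\leq\delta$ does not contain $0$. By separation, if $h(x)\leq\delta$, then $h$ increases strictly along some short segment starting at $x$.

By (S1) it suffices to treat one component $\cC$ of $\cF$ that meets $\cO$. Choose a compact connected set $K_0\subset\cC$ that contains $\cC\cap\{h\geq\delta\}$ and a point of $\cO$. Let $\epsilon<\min\{\delta,\min_{K_0}h\}$. Each component of $\cC\cap\{h>\epsilon\}$ contains a local maximum of $h$. There $h>\delta$, so the component meets $K_0$. Hence the open set $\cC\cap\{h>\epsilon\}$ is connected and meets $\cO$.

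Consider the nominal system $\dot x=F(x)+w$. Let $\mathcal R$ be the set of points of $\cC$ that some finite sequence of values $\zeta_{i,k}$ steers into $\cO$. This set is open, by continuous dependence on the initial point. On $\{h\geq\epsilon\}$ we have $F=0$, and in one time unit each $x_i$ moves by $\zeta_{i,k}$, with $x$ tracing a straight segment. Every polygonal path in this set can thus be followed in short steps. By the two preceding paragraphs, $\mathcal R\supset\cC\cap\{h\geq\epsilon\}$. From any other point of $\cC$, apply $w=0$. Since $\epsilon<\delta$, Lemma \ref{lem:stress} gives $\|F\|\geq3U$, so $\dot U\leq-9U^2$. The trajectory approaches the compact set $\cC\cap\{h\geq\epsilon\}$ and lies in $\mathcal R$ at some integer time. Therefore $\mathcal R=\cC$.

Now let $\rho\leq1$. For $t\geq1$, the true velocity of each agent differs from $F_i+w_i$ by less than $\rho$, so $\|\dot x_i-F_i\|\leq3$. By Step 2 of the proof of Theorem \ref{th:main}, $x(t)$ lies for $t\geq2$ in a compact set $K\subset\cC$ that is independent of $\rho$, the dynamics, the initial state and the random draws.

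Each point of $K$ has a nominal steering sequence. By Gr\"onwall's inequality, the trajectory still ends in $\cO$ under sufficiently small perturbations of the starting point, the sequence and the velocity. A finite cover of $K$ therefore gives $\rho_0$, $k_*$ and $p_*$ such that, from any $x(k)\in K$, a set of draws of probability at least $p_*$ leads into $\cO$ within $k_*$ time units. Solutions are unique, so $z(k)$ depends only on earlier draws. Conditioning on $\ell$ successive blocks of length $k_*$ proves the estimate.
\end{proof}

The existence of a path in $\cF$ is necessary for any safe controller. To execute plans, apply Theorem \ref{th:random} to the finitely many sets $\{x\in\cF:c\in\mathcal A_i(x_i)\}$, $i\in\mathcal N$, $c\in\Pi$, and let each agent provide its next service when it next covers the required point. Then all plans that use only safely reachable points are executed almost surely. This is a blind search, and it can be very slow.

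\section{EXAMPLES}\label{sec:examples}

The first example shows that the usual rank arguments do not apply to our problem. The other two show that the restrictions involving $\Sigma$ are not artifacts of \eqref{eq:law}.

\begin{example}\label{ex:stress}
Let $n\geq2$, and take three mutually linked agents with radius $1$ and range $4$. Such a triangle occurs in the simulation of \cite{VD18}. For a unit vector $v$, the configuration $(-2v,0,2v)$ lies on $\partial\cF$. Indeed, it becomes feasible if the middle agent moves sideways by a small $s$ and the outer ones move inward by $s^3$. The weights $2,2,1$ on the two contacts and the taut link have zero resultant. The active gradients are thus positively dependent, and no inequality $\|R\|\geq a\|\omega\|$ with $a>0$ holds nearby. Corollary \ref{cor:deadline} applies nevertheless.
\end{example}

\begin{example}\label{ex:wall}
Take three unit discs in $\cW=\R^2$, with $\cJ=\{1,2\}$ and links $(1,3)$, $(2,3)$ of range $20$. By \eqref{eq:balance}, a jam requires that agents 1 and 2 touch or that two opposite forces act on agent 3. Hence $S\subset\{2,4,18,40\}$.

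Fix initial positions of agents 1 and 2 at distance $6$, and let agent 3 start at any point of the circle of radius $3$ about agent 1. No controller with continuous dependence on the initial state, even a centralized one, can safely achieve $\|x_1(T)-x_2(T)\|<4$ for all these starts. Along this loop of initial states, $x_3-x_1$ and $x_3-x_2$ have winding numbers $1$ and $0$, and safe motion preserves both. At time $T$ the two vectors would never point in opposite directions, since each is longer than $2$. Their winding numbers would then agree, a contradiction.
\end{example}

\begin{example}\label{ex:ring}
Let $\cW=\{p\in\R^2:1<\|p\|<4\}$. For a small range $d$, place $N=\lceil2.1\pi/d\rceil$ arbitrarily small agents evenly on the circle of radius $1.05$, linked in a cycle. In any safe motion the cycle keeps winding around the origin, so its links subtend a total angle of at least $2\pi$. Each link subtends at most $d+O(d^3)$. If one agent reached radius $3$, then $\lfloor1/d\rfloor$ links would have both ends at radius at least $2$, and each would subtend at most $d/2+O(d^3)$. The total would be at most $2.1\pi-\frac12+O(d)<2\pi$. No agent can therefore reach radius $3$. In view of Theorem \ref{th:main}, simple connectivity cannot be dropped from Theorem \ref{th:jam}(d).
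\end{example}

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:conclusion}

We have shown that prescribed tracking, collision avoidance and the preservation of an arbitrary connected graph can be achieved together, without a model or communication, as long as the tracking tube avoids a closed set of measure zero. This set is empty in the setting of \cite{VD18}, which gives deadlines from all strictly feasible initial states. Some limitations remain. The inputs are bounded, but the bound is not prescribed and can be large. The passive agents need not come to rest, and the safety margins are not computed explicitly. Input saturation, and efficient ways of crossing the jamming set when a crossing exists, are left for future work.

\end{document}
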